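# Nearly Bernoulli Deterministic Perturbations Of Least Cycle Length For SPSA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous Perturbation Stochastic Approximation (SPSA) can be run with a periodic deterministic perturbation sequence. In dimension $p$, the conditions that cancel the bias of its gradient estimates force a cycle length of at least $p+1$. For a given amplitude, perturbations with entries $\pm1$ amplify the noise least, but for $p\ge2$ they cannot reach this length unless $4$ divides $p+1$. We show that least length and least noise are asymptotically compatible, with no restriction on the residue of $p$. The cycles of length $p+1$ correspond to real inverse-orthogonal matrices and exist exactly when $p\neq2$. Our main theorem states that, for every $\varepsilon>0$, real inverse-orthogonal matrices with all entries within $\varepsilon$ of $\pm1$ exist in every sufficiently large order. For two-simulation SPSA on smooth strongly convex objectives, with i.i.d. noise and step-sizes for which the noise dominates the bias, the resulting shortest cycles attain the optimal limiting excess cost up to a factor that tends to one with $p$.

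## I. Introduction

In stochastic optimization one seeks a minimizer of a function $J:\mathbb R^p\to\mathbb R$ whose values are observed through noisy simulations. The finite difference scheme of Kiefer and Wolfowitz [2] spends $2p$ simulations on each gradient estimate. The Random Direction Kiefer-Wolfowitz (RDKW) algorithm [3] and SPSA [4] spend two. Both evaluate $J$ on either side of the current parameter along a vector $d$. RDKW then moves along $d$, whereas SPSA moves along the vector of reciprocals of its entries. Symmetric Bernoulli entries are the optimal random choice for SPSA [5].

In [6], random perturbations were replaced by cycles taken from Hadamard matrices. Asymptotic normality for particular deterministic schemes was studied in [7], [8]. In [1], Chandramouli, Prabuchandran, Reddy and Bhatnagar described the admissible cycles for RDKW by an orthogonality condition and constructed one of the least length, $p+1$. For SPSA they arrived at a nonlinear matrix system, and left open how to solve it for the cycle and its length [1, Remark 2].

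At length $p+1$ this system defines Sylvester's inverse-orthogonal matrices [9], also called type-II matrices [10]. The Potts matrices are real examples in every order from four onwards, but they amplify the noise variance in SPSA by a factor of order $p^3$. Real examples whose entries have nearly equal moduli come from Hadamard matrices, symmetric designs and related structures [10], and so cover only special orders. Existence theorems for Hadamard matrices [11]–[14] give $\pm1$ cycles of length $p+o(p)$. However, even the Hadamard conjecture would give length $p+1$ in only one dimension out of four.

Two other relaxations of Hadamard matrices are known to exist in all large orders: orthogonal matrices with entries of comparable size [15], and well-conditioned sign matrices [16], [17]. Neither gives an SPSA cycle. In order $P$, orthogonality imposes about $P^2/2$ equations on $P^2$ entries, which leaves room for corrections. Inverse-orthogonality imposes about $P^2$.

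The contributions of this paper are as follows.

- We identify the SPSA cycles of length $p+1$ and determine the least cycle length for every $p$ (Theorem 1).
- We construct real inverse-orthogonal matrices with entries $\pm1+o(1)$ in all sufficiently large orders. This gives nearly Bernoulli cycles of least length in all sufficiently large dimensions (Theorem 2, the main result).
- Under the assumptions of Section V, we show that these cycles are asymptotically optimal for two-simulation SPSA among cycles of any length and the same amplitude (Theorem 3).

## II. Conditions on Deterministic Perturbations

For a real vector or matrix $W$ without zero entries, $W^\ominus$ denotes its entrywise reciprocal. We write $u$ and $U$ for the all-ones vector and matrix of the required size, and $\circ$ for the entrywise product.

For smooth $J$, the two-simulation and one-simulation SPSA estimates satisfy
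$$\frac{J(\theta+\delta d)-J(\theta-\delta d)}{2\delta}\,d^\ominus=d^\ominus d^T\nabla J(\theta)+O(\delta^2),$$
$$\frac{J(\theta+\delta d)}{\delta}\,d^\ominus=\frac{J(\theta)}{\delta}d^\ominus+d^\ominus d^T\nabla J(\theta)+O(\delta).$$
The leading errors cancel over $d_1,\dots,d_P$ when the following properties hold.

**P1.** $\sum_{n=1}^P d_n^\ominus d_n^T=PI$.

**P2.** $\sum_{n=1}^P d_n^\ominus=0$.

We call such a sequence an *SPSA cycle* of length $P$. With $Y=[d_1,\dots,d_P]$, $A=Y^\ominus$ and $B=Y^T$, these properties are the system of [1, Remark 2].

Both properties are unchanged when a coordinate is rescaled. We call a cycle *normalized* if $\|d_n\|_\infty\le1$ for all $n$, so that no parameter is perturbed by more than $\delta$. For a normalized cycle put
$$\Sigma=\frac1P\sum_{n=1}^P d_n^\ominus(d_n^\ominus)^T,\qquad \kappa=\frac{\operatorname{tr}\Sigma}{p}.$$
The *noise factor* $\kappa$ measures the variance that simulation noise causes in the gradient estimate.

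*Remark 1.* We have $\kappa\ge1$, with equality exactly when all entries are $\pm1$. In that case $u^T$ and the rows of $Y$ are mutually orthogonal sign vectors. For $p\ge2$ this forces $4\mid P$.

## III. Construction of Deterministic Perturbations

Section III-A reduces the shortest cycles to a matrix equation. Section III-B states the main theorem and outlines its construction, and Section III-C gives the algorithm.

### A. Matrix condition

A real $P\times P$ matrix $W$ without zero entries is *inverse-orthogonal* if
$$W(W^\ominus)^T=PI.\tag{1}$$
This property is preserved by Kronecker products and by multiplying rows or columns by nonzero numbers.

**Theorem 1.** *Every SPSA cycle has $P\ge p+1$. A sequence of length $p+1$ is an SPSA cycle if and only if $X=\begin{bmatrix}u^T\\ Y\end{bmatrix}$ is inverse-orthogonal. The least cycle length is $p+1$ for $p\ne2$, and $4$ for $p=2$.*

*Proof.* From $AB=PI$ and $Au=0$, the matrix $A$ has rank $p$ and a nonzero kernel. Hence $P\ge p+1$.

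Let $P=p+1$. Then $I-BA/P$ is a projection onto $\ker A=\mathbb Ru$, so it equals $uc^T$ for some $c$. Every diagonal entry of $BA$ is $p$, which gives $c=u/P$. Since $(I-BA/P)B=0$, we obtain $Yu=0$. Together with P1 and P2, this is (1) for $X$. Conversely, (1) for $X$ contains P1 and P2.

Any inverse-orthogonal matrix takes the form $X$ after each column is divided by its first entry. For $p\ge3$ the equation $t+1/t=1-p$ has a real root, and the Potts matrix $U+(t-1)I$ satisfies (1). For $p=1$ use the cycle $1,-1$.

For $p=2$ and $P=3$, a row $(x,y,z)$ of $Y$ would satisfy $x+y+z=0$ and $xy+yz+zx=0$. Then $x^2+y^2+z^2=0$, which is impossible. A Hadamard matrix of order $4$ supplies a cycle of length $4$. ∎

Each coordinate of the Potts cycle takes the values $t$ and $1/t$ once and the value $1$ otherwise. Taking $|t|\ge1$, its best normalization has $\kappa=t^2(p-2)\sim p^3$.

### B. Nearly Bernoulli perturbation sequences

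**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $P_0(\varepsilon)$ such that the following hold for every integer $P\ge P_0(\varepsilon)$.*

1. *There is a real inverse-orthogonal matrix of order $P$ whose entries all have modulus in $[1-\varepsilon,1]$.*
2. *For every $p\le P-1$, in particular for $p=P-1$, there is an SPSA cycle of length $P$ in dimension $p$ whose entries all have modulus in $[1-\varepsilon,1]$.*

The proof occupies Section IV. The essential case is that of odd $P$. The matrix is then obtained by slightly changing the moduli of the entries of
$$\begin{bmatrix}
S_0&S_1^T&S_2^T&\cdots&S_D^T\\
S_1&K_1\otimes U&U&\cdots&U\\
S_2&U&K_2\otimes U&\cdots&U\\
\vdots&\vdots&\vdots&\ddots&\vdots\\
S_D&U&U&\cdots&K_D\otimes U
\end{bmatrix}.\tag{2}$$

The $S_i$ are sign matrices whose row spaces become mutually orthogonal when their means are removed. They are built from small groups of rows, each having one more row than its centered rank. Changing the number of groups therefore changes the order, and this lets us reach every large odd $P$. The matrices $K_i$ supply the missing rank.

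Equation (1) then reduces to an equation of bounded size for the means of the blocks. We solve it exactly by multiplying each block by a scalar. The mean of $S_0$ is chosen so that these scalars are, entry by entry, close to a matrix of rank one. A scaling of rows and columns then nearly cancels them.

### C. Gradient estimation

**Algorithm 1** (two-simulation SPSA with a deterministic cycle).

*Input:* an initial point $\theta_1$, positive sequences $a_n,\delta_n$, and a normalized SPSA cycle, extended periodically.

For $n=1,2,\dots$:

1. Observe $y_n^\pm=J(\theta_n\pm\delta_nd_n)+M_n^\pm$, where $M_n^\pm$ is the simulation noise.
2. Set $\theta_{n+1}=\theta_n-a_n\dfrac{y_n^+-y_n^-}{2\delta_n}\,d_n^\ominus$.

## IV. Analysis of the Construction

We use five known results. A *Hadamard order* is the order of a square sign matrix with orthogonal rows. A *difference matrix* over $\mathbb F_w$ is a square matrix in which the difference of any two distinct rows takes all values in $\mathbb F_w$ equally often.

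**F1** (Paley [18]). For an odd prime power $w$, the number $2(w+1)$ is a Hadamard order. If $w\equiv3\pmod4$, so is $w+1$. In the latter case let $\chi$ be the quadratic character of $\mathbb F_w$, modified by $\chi(0)=1$. Then $C_w=(\chi(a+z))_{a,z}$ has row and column sums $1$, and $C_wC_w^T=(w+1)I-U$.

**F2** (Turyn [19]). Every $4\cdot9^k$ is a Hadamard order. By Kronecker products with orders $2$ and $12$, so is every $2^x3^y$ with $x\ge4$.

**F3** (Seberry [11]). For each odd $k$, the number $2^ek$ is a Hadamard order for all large $e$.

**F4** (Jungnickel [20]; see [21, Ch. 6]). For an odd prime power $r$, there are difference matrices of orders $r$ and $2r$ over $\mathbb F_r$. Kronecker sums give all orders $2^xr^y$ with $y\ge\max(x,1)$.

**F5** (Vinogradov's theorem; this form follows from [22, Corollary 1.7]). For fixed $\eta>0$, every large integer $k\equiv1\pmod 4$ is a sum of three primes congruent to $3$ modulo $4$, each in $[(1-\eta)k/3,(1+\eta)k/3]$.

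### A. Tiles and their assembly

Write $\langle B\rangle$ for the mean entry of a matrix $B$, and put $B^\circ=B-\langle B\rangle U$. Call $B$ *regular* if it has constant row sums and constant column sums. In that case $B^\circ$ has zero row and column sums.

For real $N>0$, an *$N$-tile* is a matrix $B$ such that $B$ and $B^\ominus$ are regular and
$$B^\circ\big((B^\ominus)^\circ\big)^T=N\Pi$$
for an orthogonal projection $\Pi$. Its *level* is $\lambda(B)=\langle B^\ominus\rangle$. For example, $U$ is a tile with $\Pi=0$ and level $1$. If $B$ has size $R\times R'$, the trace of $B(B^\ominus)^T$ is $RR'$. Hence
$$\langle B\rangle\,\lambda(B)=1-\frac{N\operatorname{rank}\Pi}{RR'}.\tag{3}$$

The first lemma uses the two-valued substitution familiar from type-II matrices of symmetric designs [10].

**Lemma 1.** *Let $S$ be a regular sign matrix with $S^\circ(S^\circ)^T=\sigma\Pi$, where $\Pi$ is an orthogonal projection and $0<\sigma\le N$. Define $z\ge0$ by $\cosh^2z=N/\sigma$. Then $B=S\cosh z-U\sinh z$ is an $N$-tile with projection $\Pi$. Its entries have modulus $e^{\pm z}$, and*
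$$\lambda(B)=\langle S\rangle\cosh z+\sinh z.$$
*The transpose $B^T$ is also an $N$-tile, and its projection is onto the row space of $S^\circ$.*

*Proof.* We have $B^\ominus=S\cosh z+U\sinh z$. Thus $B^\circ=(B^\ominus)^\circ=S^\circ\cosh z$. The claims follow because $S^\circ/\sqrt\sigma$ is a partial isometry. ∎

**Lemma 2.** *Let $R_0+\dots+R_D=P$. For $0\le i,k\le D$, let $B_{ik}$ be a $P$-tile of size $R_i\times R_k$ with projection $\Pi_{ik}$ and level $\lambda_{ik}\ne0$. Suppose that*

(a) $\sum_k\Pi_{ik}=I-U/R_i$ *for every $i$;*

(b) $B_{ik}^\circ((B_{jk}^\ominus)^\circ)^T=0$ *for all $k$ and all $i\ne j$.*

*Put $G_{ik}=R_iR_k/P-\operatorname{rank}\Pi_{ik}$. If an invertible real matrix $F$ without zero entries satisfies*
$$F\circ F^{-T}=G,\tag{4}$$
*then the matrix $W$ with blocks $(\lambda_{ik}/F_{ik})B_{ik}$ is inverse-orthogonal.*

*Proof.* Block $(j,k)$ of $W^\ominus$ has mean $F_{jk}$. By (3) and (4), block $(i,k)$ of $W$ has mean $P(F^{-1})_{ki}/(R_iR_k)$. Products of a constant part with a centered part vanish by regularity. By (a) and (b), block $(i,j)$ of $W(W^\ominus)^T$ is therefore
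$$\frac P{R_i}\sum_kF_{jk}(F^{-1})_{ki}\,U+\mathbf 1_{i=j}\,P\Big(I-\frac U{R_i}\Big).$$
This equals $PI$ for $i=j$ and $0$ otherwise. ∎

The left side of (4) is the relative gain array of $F$ [23]. Its rows and columns always sum to $1$. The next lemma solves (4) when $G$ is large.

**Lemma 3.** *Let $\mathcal K$ be a compact set of invertible $D\times D$ matrices. Suppose that $G$, indexed by $0,\dots,D$, has all row and column sums equal to $1$, and that its submatrix on the indices $1,\dots,D$ is $P\widehat G$ with $\widehat G\in\mathcal K$. If $P$ is large enough in terms of $\mathcal K$, then (4) has a solution with $F_{ik}=1+O_{\mathcal K}(1/P)$.*

*Proof.* Choose $c>0$ such that the closed $c$-neighborhood of $\mathcal K$ consists of invertible matrices. For large $P$, the continuous map
$$T\mapsto\widehat G-P^{-1}\,T\circ T^{-T}$$
sends the closed ball of radius $c$ about $\widehat G$ into itself. By Brouwer's theorem it has a fixed point $T$. Put
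$$Z=P^{-1}T^{-T},\qquad F=\begin{bmatrix}1&u^T\\u&U+Z\end{bmatrix}.$$
The Schur complement of the first entry of $F$ is $Z$. So $F$ is invertible, and the lower right block of $F^{-1}$ is $Z^{-1}$. The lower right block of $F\circ F^{-T}$ is consequently
$$(U+Z)\circ PT=PT+T\circ T^{-T}=P\widehat G.$$
The two sides of (4) also have the same row and column sums, so they are equal. ∎

### B. Tiles of level close to one

The diagonal blocks of (2) must have entries near $\pm1$ and nearly the same level as the blocks $U$ beside them. We need such blocks in a flexible set of orders.

**Lemma 4.** *Let $q\ge5$ be prime and put $c_q=(q^2-1)/(q^2+3)$. There are $\eta_q\in(0,1/10)$ and $N_q$ with the following property. Suppose that $N\ge N_q$ and that $\ell\equiv3\pmod4$ is a prime with*
$$|\ell-c_qN|\le\eta_qc_qN.\tag{5}$$
*Then $N/2\le\ell\le N-1$, and there is a square $N$-tile $K$ of order $q^2\ell$ with projection $I-U/(q^2\ell)$. Its level and the moduli of its entries are $1+O(1/q)$, with an absolute implied constant.*

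*Proof.* The bounds on $\ell$ hold once $\eta_q$ is small and $N_q$ is large.

Give signs with sum $-2$ to the $q+1$ directions of the plane $\mathbb F_q^2$. Let $E$ be the symmetric matrix with zero diagonal whose entry at two distinct points is the sign of the direction joining them. Its row sums are $-2(q-1)$. A nontrivial character of the plane is trivial on exactly one direction, so its eigenvalue for $E$ is $2\pm q$. Hence
$$(E-2I)^2=q^2I\quad\text{on }u^\perp.\tag{6}$$

Apply Lemma 1 to $C_\ell$, for which $\sigma=\ell+1$. This gives an $N$-tile $B_0$ with projection $I-U/\ell$. Put
$$g=\langle B_0\rangle\lambda(B_0)=1-\frac{N(\ell-1)}{\ell^2},\qquad \nu=\frac N{\ell^2}.$$
Consider the following equations for real $v$ and $z$:
$$(v-\cosh z)^2-q^2\sinh^2z=\nu,\qquad v^2-4\sinh^2z=g.\tag{7}$$
At $v=0$ and $\sinh z=(q^2-1)^{-1/2}$, the left sides are $0$ and $-4/(q^2-1)$. The Jacobian determinant there is $16\cosh^2z\sinh z\ne0$. As $\eta_q\to0$ and $N_q\to\infty$, the pair $(\nu,g)$ tends uniformly to these two values. By the inverse function theorem, (7) has a solution as close as we wish to that point.

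Put $y=v-2\sinh z$, $y'=v+2\sinh z$ and $s=\lambda(B_0)/y'$. In the same limit, both $\lambda(B_0)$ and $y'$ tend to $2(q^2-1)^{-1/2}$, so $s\to1$. Since $yy'=g$, the matrix $sB_0$ has mean $y$ and level $y'$.

Let $K$ consist of $q^2\times q^2$ blocks of order $\ell$. Its diagonal blocks are $sB_0$, and its block at $a\ne b$ is $e^{zE_{ab}}U$. Both $K$ and $K^\ominus$ are regular. Their matrices of block means are
$$\Gamma=yI+(U-I)\cosh z+E\sinh z,\qquad \Gamma'=y'I+(U-I)\cosh z-E\sinh z.$$
On $u^\perp$ these act as $(v-\cosh z)I\pm(E-2I)\sinh z$. By (6) and (7), their product there is $\nu I$. Therefore
$$K^\circ((K^\ominus)^\circ)^T=I\otimes N\Big(I-\frac U\ell\Big)+\nu\Big(I-\frac U{q^2}\Big)\otimes\ell U=N\Big(I-\frac U{q^2\ell}\Big).$$

For suitable $\eta_q$ and $N_q$, all entries of $K$ have modulus $1+O(1/q)$. Its level is
$$q^{-2}\big(y'+(q^2-1)\cosh z+2(q-1)\sinh z\big)=1+O(1/q).\qquad∎$$

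**Lemma 5.** *Fix distinct primes $q_1,q_2\ge5$. There is $L_*$ such that, for all large $N$, every integer $L\ge L_*N$ is a sum of orders $q^2\ell$ supplied by Lemma 4 with $q\in\{q_1,q_2\}$.*

*Proof.* Fix $q$ and put $T=3c_qN$. By F5, when $N$ is large, every integer congruent to $1$ modulo $4$ and within $\eta_qT/3$ of $T$ is a sum of three primes that are admissible in Lemma 4.

Let $L'\ge100T/\eta_q$ be an integer. Choose $k\equiv L'\pmod4$ with $|k-L'/T|\le2$. Split $L'$ into $k$ integers congruent to $1$ modulo $4$ that differ by at most $4$. For large $N$, each lies within $\eta_qT/3$ of $T$. Thus every integer exceeding a fixed multiple of $N$ is a sum of admissible primes.

Since $q_1^2$ and $q_2^2$ are coprime, a large enough $L_*$ lets us write $L=q_1^2L'+q_2^2L''$ with both $L'$ and $L''$ in this range. ∎

### C. Sign matrices with a prescribed number of rows

A *packet* of size $\rho$ on a finite set $\Omega$ is a regular sign matrix $S$, with $\rho$ rows and with columns indexed by $\Omega$, such that
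$$S^\circ(S^\circ)^T=\sigma(I-U/\rho),\qquad\sigma>0.$$
Its *space* is the row space of $S^\circ$, which has dimension $\rho-1$. A *resolution* of $\Omega$ is a family of packets whose spaces form an orthogonal decomposition of $u^\perp\subset\mathbb R^\Omega$. A resolution with $L$ packets has $|\Omega|-1+L$ rows in total.

We use two kinds of packets.

- An *odd packet* is $(\chi(a+\phi(\omega)))_{a,\omega}$, where $w\equiv3\pmod4$ is a prime power and $\phi:\Omega\to\mathbb F_w$ takes all values equally often. By F1 it is a packet of size $w$ and mean $1/w$. Its space consists of the functions of $\phi$ with mean zero.
- An *even packet* has even size $w+1$ and mean zero.

In both cases, taking traces gives
$$\sigma=|\Omega|(1+1/w).\tag{8}$$

By repeating columns, we regard a packet on $\Omega$ as a packet on any product $\Omega\times\Omega'$. A resolution of $\Omega$ extends to the product if we add packets that decompose the functions with zero sum on each fiber $\{\omega\}\times\Omega'$. We do this in two ways, both modeled on standard constructions of orthogonal arrays [21].

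**Odd extension.** Let $\Delta$ be a difference matrix over $\mathbb F_w$ indexed by $\Omega$. On $\Omega\times\mathbb F_w$, add the $|\Omega|$ odd packets given by
$$\phi_\mu(\omega,z)=z+\Delta_{\mu\omega},\qquad\mu\in\Omega.$$
For $\mu\ne\mu'$, the pair $(\phi_\mu,\phi_{\mu'})$ is uniformly distributed, so the new spaces are mutually orthogonal. They consist of functions with zero fiber sums, and their total dimension is $|\Omega|(w-1)$, as required.

**Even extension.** A *simplex* of size $w+1$ is a sign matrix with $w+1$ rows whose Gram matrix is a positive multiple of $I-U/(w+1)$. Its column sums are then zero. A *simplex basis* on $\Omega$ is a family of simplices whose row spaces form an orthogonal decomposition of $\mathbb R^\Omega$.

Take a Hadamard matrix of order $b$ with first row $u^T$. For each of its other rows $h$, choose a simplex basis on $\Omega$ and add the matrices $S\otimes h$, with $S$ in that basis. These are even packets, and they complete a resolution of $\Omega\times\{1,\dots,b\}$.

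Simplex bases are obtained as follows.

1. Take a Hadamard matrix of order $w+1$ with first column $u$ and delete that column. This gives a basis of one simplex on $w$ points.
2. Take a Hadamard matrix of order $2w+2$ with first columns $(u;u)$ and $(u;-u)$ and delete both. Its two halves form a basis of two simplices of size $w+1$ on $2w$ points.
3. For each row $h$ of a Hadamard matrix of order $M$, choose a simplex basis on $k$ points. All the products $S\otimes h$ together form a simplex basis on $kM$ points.

**Lemma 6.** *Let $Q\le r$ be powers of $3$ with odd exponents. There is $\rho_{\max}$, depending only on $Q$ and $r$, with the following property. For every sufficiently large odd $P$, there is a resolution of a set of $m$ points into $L$ packets such that*

(i) $P=(Q+1)m+L-1$;

(ii) *a difference matrix of order $m$ over $\mathbb F_Q$ exists;*

(iii) *each packet is odd of size $r$, or even of size between $r+1$ and $\rho_{\max}$;*

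(iv) *each size $\rho$ that occurs is the size of at least $m/(16\rho)$ packets.*

*Proof.* Since $\log2/\log r$ is irrational, there is $x_*$ such that the numbers $x\log2$, $6\le x\le x_*$, taken modulo $\log r$, meet every arc of length
$$\log\Big(1+\frac1{20r(Q+2)}\Big).\tag{9}$$
Take an odd $t\in[x_*,x_*+4)$ and $j\in\{0,1\}$, to be specified below. For $6\le x\le x_*$ and large $y$, build a resolution in six steps.

| Step | Operation | Points after the step | Packets added |
|---|---|---|---|
| 1 | odd packets of the nonzero linear forms on $\mathbb F_r^t$, up to scalars | $r^t$ | $f=(r^t-1)/(r-1)$ |
| 2 | even extension with $b=2$ and one simplex | $2r^t$ | $1$ |
| 3 | odd extension over $\mathbb F_r$, if $j=1$ | $2r^{t+j}$ | $2jr^t$ |
| 4 | even extension with $b=2^{x-1}$ and two simplices for each row | $2^xr^{t+j}$ | $2^x-2$ |
| 5 | repeated odd extensions over $\mathbb F_r$ | $2^xr^y$ | $2^x\sum_{k=t+j}^{y-1}r^k$ |
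| 6 | even extension with $b=4$ | $m=2^{x+2}r^y$ | specified below |

Step 1 gives a resolution because two nonproportional linear forms are jointly uniform and $f(r-1)=r^t-1$. Steps 2 and 4 are possible by F1. Steps 3 and 5 are possible by F4, since $t\ge x$.

Step 6 needs three simplex bases on $m/4$ points. For the first two, use simplices of sizes $r^t+1$ and $r^{t+j}+1$, respectively. These bases exist by constructions 2 and 3, F1 and F2.

For the third, observe that there are two simplex bases on $12r$ points. One has $12$ simplices of size $r+1$, from constructions 1 and 3. The other has $4$ simplices of size $3r+1$, from constructions 2 and 3. The number $M=m/(48r)$ is a Hadamard order by F2. Apply construction 3, using the first basis for $i$ of the $M$ rows and the second for the rest. Here $i$ is any integer in $[M/4,3M/4]$. The result has $4M+8i$ simplices.

Property (iii) holds with $\rho_{\max}=r^{x_*+5}$. The last extension in Step 5 adds $m/(4r)$ odd packets. Step 6 adds at least
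$$\frac m{4r^t},\qquad\frac m{4r^{t+j}},\qquad\frac m{16r},\qquad\frac m{48r}$$
packets of sizes $r^t+1$, $r^{t+j}+1$, $r+1$ and $3r+1$, respectively. This proves (iv). For (ii), apply an additive surjection $\mathbb F_r\to\mathbb F_Q$ to the matrix given by F4.

It remains to arrange (i). The number of packets is $L=L_0+8i$, where
$$L_0=cm+O_{Q,r}(1),\qquad c=\frac1{4(r-1)}+\frac1{4r^t}+\frac1{4r^{t+j}}+\frac1{12r}<\frac12.$$
Steps 5 and 6 contribute multiples of $8$. Since $r\equiv3\pmod8$ and $t$ is odd,
$$L_0-1\equiv f-2+6j\pmod8.$$
Moreover, $f\equiv1\pmod 8$ if $t\equiv1\pmod4$, and $f\equiv5\pmod 8$ if $t\equiv3\pmod4$. The four choices of $(t,j)$ thus give the residues $7,5,3,1$. Fix the choice for which $L_0-1\equiv P\pmod8$.

By (9), for large $P$ we can now choose $x$ and $y$ so that
$$\frac1{20r}\le\frac Pm-(Q+1+c)\le\frac1{10r}.$$
Then $P-(Q+1)m-L_0+1$ is a multiple of $8$. For large $P$ it lies in $[m/(24r),m/(8r)]=[2M,6M]$. It therefore equals $8i$ for an allowed $i$. ∎

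### D. Proof of Theorem 2

**Choice of parameters.** Let $Q$ be a large power of $3$ with odd exponent. Choose distinct primes $q_1,q_2\ge Q$, and let $L_*$ be given by Lemma 5. Then choose a power $r$ of $3$ with odd exponent such that
$$r\ge Q^2,\qquad r\ge16(Q+2)L_*.$$
These parameters stay fixed as $P\to\infty$. Constants implied by $O(\cdot)$ below are absolute.

Let $P$ be large and odd, and take the resolution of Lemma 6 on a set $\Omega$ of $m$ points. Each packet space has dimension at least $r-1$. Hence $L\le m/(r-1)$ and $P\le(Q+2)m$.

Fix a size $\rho$ that occurs, and put $N=P/\rho^2$. The number of packets of this size is at least
$$\frac m{16\rho}\ge\frac{N\rho}{16(Q+2)}\ge L_*N.$$
By Lemma 5, we can divide them into classes whose cardinalities are orders of $N$-tiles from Lemma 4.

Do this for every size, and number the classes $1,\dots,D$. Class $i$ contains $l_i$ packets of size $\rho_i$ and has $R_i=\rho_il_i$ rows. Let $K_i$ be the corresponding $(P/\rho_i^2)$-tile of order $l_i$. Put $R_0=Qm$. By Lemma 6(i), $\sum_{i=0}^DR_i=P$.

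**The tiles.** Make one more odd extension, from $\Omega$ to $\Omega\times\mathbb F_Q$. Stack its $m$ new packets into a square matrix $S_0$ of order $R_0$, whose rows are also indexed by $\Omega\times\mathbb F_Q$. This substitution of shifted Paley matrices into a difference matrix is in the manner of Scarpis [24]. For $i\ge1$, let $S_i$ be the stack of the packets of class $i$, regarded as packets on $\Omega\times\mathbb F_Q$.

Each $S_i$ is regular. The matrix $S_i^\circ(S_i^\circ)^T$ is $\sigma_i$ times the projection onto the vectors with zero sum on every packet. By (8),
$$\sigma_0=(Q+1)m,\qquad Qm<\sigma_i\le Qm(1+1/r)\quad(i\ge1).$$
All these numbers are at most $P$. Define the blocks as follows.

- For $i\ge0$, $B_{i0}$ is the $P$-tile obtained from $S_i$ by Lemma 1.
- For $i\ge1$, $B_{0i}=B_{i0}^T$ and $B_{ii}=K_i\otimes U$, with $U$ of order $\rho_i$.
- For distinct $i,k\ge1$, $B_{ik}=U$.

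For $i\ge1$, the block $B_{ii}$ is a $P$-tile with projection $(I-U/l_i)\otimes(U/\rho_i)$.

We check the hypotheses of Lemma 2. In block row $0$, the projection $\Pi_{00}$ is onto the functions with zero fiber sums. The projections $\Pi_{0i}$, $i\ge1$, decompose the functions on $\Omega$ with mean zero. In block row $i\ge1$, the projection $\Pi_{i0}$ is onto the vectors with zero sum on every packet, and $\Pi_{ii}$ is onto the vectors of mean zero that are constant on every packet. This proves (a).

In block column $0$, condition (b) holds because we have a resolution of $\Omega\times\mathbb F_Q$. In block column $k\ge1$, only $B_{0k}$ and $B_{kk}$ have nonzero centered parts. The centered rows of $B_{0k}$ and $B_{0k}^\ominus$ sum to zero on every packet, while those of $B_{kk}$ and $B_{kk}^\ominus$ are constant on every packet. This proves (b).

**Their moduli and levels.** Let $z_i$ be the parameter of Lemma 1 for $S_i$. Since $r\ge Q^2$,
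$$\sinh^2z_0=\frac{L-1}{(Q+1)m}=O(Q^{-3}),\qquad \sinh^2z_i=\frac P{\sigma_i}-1=\frac1Q+O(Q^{-2})\quad(i\ge1).$$
Together with Lemma 4, this shows that all entries of all tiles have modulus $1+O(Q^{-1/2})$.

We have $\langle S_0\rangle=1/Q$, and $\langle S_i\rangle\in\{0,1/r\}$ for $i\ge1$. So, up to factors $1+O(Q^{-1/2})$, the levels are
$$\lambda_{00}\approx Q^{-1},\qquad\lambda_{i0}=\lambda_{0i}\approx Q^{-1/2},\qquad\lambda_{ik}\approx1\qquad(i,k\ge1).$$
With $\tau_0=Q^{-1/2}$ and $\tau_i=1$ for $i\ge1$, this reads
$$\lambda_{ik}=\tau_i\tau_k\big(1+O(Q^{-1/2})\big)\qquad(0\le i,k\le D).\tag{10}$$
In particular, no level is zero.

**The equation for the means.** The matrix $G$ of Lemma 2 is symmetric, and by (a) its rows sum to $R_i-(R_i-1)=1$. Its submatrix on $1,\dots,D$ is $P\widehat G$, where
$$\widehat G=\operatorname{diag}(R_i/P)\,\big(U-\operatorname{diag}(\Lambda_i)\big)\operatorname{diag}(R_i/P),\qquad\Lambda_i=\frac{P(l_i-1)}{R_i^2}.$$
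For class $i$ we have $l_i=q^2\ell$, with $q\in\{q_1,q_2\}$ and $N/2\le\ell\le N=P/\rho_i^2$. Therefore
$$\frac1{\rho_{\max}}\le\frac{R_i}P\le1,\qquad D\le\rho_{\max},\qquad\frac1{2q^2}\le\Lambda_i\le\frac2{q^2}\le\frac12.$$
Also,
$$\big|\det\big(U-\operatorname{diag}(\Lambda_i)\big)\big|=\Big(\sum_i\Lambda_i^{-1}-1\Big)\prod_i\Lambda_i\ge\prod_i\Lambda_i.$$
Thus, for each of the finitely many possible $D$, the matrix $\widehat G$ lies in a compact set of invertible matrices that does not depend on $P$. Lemma 3 gives a solution of (4) whose entries tend to $1$ as $P\to\infty$.

By Lemma 2 and a scaling of rows and columns, the matrix with blocks
$$\frac{\lambda_{ik}}{\tau_i\tau_kF_{ik}}\,B_{ik}$$
is inverse-orthogonal. By (10), for large $P$ all its entries have modulus $1+O(Q^{-1/2})$. Taking $Q$ large and dividing by the largest modulus proves part 1 for all odd $P$ beyond some $P_1(\varepsilon)$.

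**Even orders.** Write $P=2^ek$ with $k$ odd. If $k\ge P_1(\varepsilon)$, take the Kronecker product of the matrix of order $k$ with a Hadamard matrix of order $2^e$. Only finitely many odd $k$ remain. For these, F3 gives a Hadamard matrix of order $P$ once $P$ is large.

**Cycles.** Apply part 1 with $\varepsilon/2$ in place of $\varepsilon$, and divide each column by its first entry. By Theorem 1, the other rows form an SPSA cycle, and so do any $p$ of them. After multiplication by $1-\varepsilon/2$, their entries have modulus in $[(1-\varepsilon/2)^2,1]\subset[1-\varepsilon,1]$. ∎

## V. Convergence Analysis

We now show that $\kappa$ determines the limiting excess cost of Algorithm 1. The argument is the usual linearization, applied over whole cycles; see [4], [7], [8] for related limit theorems. We make the following assumptions.

**A1.** $J$ is strongly convex and three times continuously differentiable, with bounded second and third derivatives. Its minimizer is $\theta^*$, and $H=\nabla^2J(\theta^*)$.

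**A2.** $a_n=an^{-\alpha}$ and $\delta_n=\delta n^{-\gamma}$, where $a,\delta>0$, $0<\alpha<1$ and $\alpha/6<\gamma<\alpha/2$.

**A3.** The noise terms $M_n^\pm$ are i.i.d. with mean zero and variance $\sigma_M^2\in(0,\infty)$. The initial point is deterministic.

**Theorem 3.** *Assume A1–A3 and put $s_n=\sqrt{a_n}/\delta_n$. For any normalized SPSA cycle,*
$$s_n^{-1}(\theta_n-\theta^*)\Rightarrow\mathcal N(0,V),\qquad HV+VH=\tfrac12\sigma_M^2\Sigma.$$
*Hence $s_n^{-2}(J(\theta_n)-J(\theta^*))$ converges in law to a variable with mean $\kappa p\sigma_M^2/8$. This mean is at least $p\sigma_M^2/8$ for cycles of every length. If $p+1\ge P_0(\varepsilon)$, it is at most $(1-\varepsilon)^{-2}p\sigma_M^2/8$ for the cycle of length $p+1$ in Theorem 2.*

*Proof.* Below, $c$ and $C$ are positive constants independent of $n$. Put $e_n=\theta_n-\theta^*$, $b_n=a_n/\delta_n$ and $\xi_n=(M_n^+-M_n^-)/2$. By A2,
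$$s_n\to0,\qquad b_n^2=a_ns_n^2,\qquad\delta_n^2=o(s_n),\qquad1/n=o(a_n).$$
Taylor's formula gives
$$e_{n+1}=e_n-a_nd_n^\ominus d_n^T\nabla J(\theta_n)-b_n\xi_nd_n^\ominus+O(a_n\delta_n^2).$$

Let $n\equiv1\pmod P$ and $\Xi_n=\sum_{k=0}^{P-1}|\xi_{n+k}|$. During one cycle, the iterate moves by at most $C(a_n\|e_n\|+b_n\Xi_n+a_n\delta_n^2)$, and the step-sizes change by factors $1+O(1/n)$. Summing over the cycle and using P1, we obtain
$$e_{n+P}=e_n-Pa_n\nabla J(\theta_n)-b_n\zeta_n+w_n,\qquad\|w_n\|\le Ca_n\big(a_n\|e_n\|+b_n\Xi_n+\delta_n^2\big).\tag{11}$$
The vectors $\zeta_n=\sum_{k=0}^{P-1}\xi_{n+k}d_{n+k}^\ominus$ are i.i.d. over cycles, with mean zero and covariance $P\sigma_M^2\Sigma/2$. Each $\zeta_n$ is independent of $e_n$.

For large $n$, strong convexity gives $\|e_n-Pa_n\nabla J(\theta_n)\|^2\le(1-3ca_n)\|e_n\|^2$. Applying $\|x+w\|^2\le(1+ca_n)\|x\|^2+(1+1/(ca_n))\|w\|^2$ to (11) yields
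$$\mathbb E\|e_{n+P}\|^2\le(1-ca_n)\mathbb E\|e_n\|^2+Ca_ns_n^2.$$
Since $s_{n+P}/s_n=1-o(a_n)$, induction gives $\mathbb E\|e_n\|^2=O(s_n^2)$. Consequently, $\mathbb E\|w_n\|=o(a_ns_n)$ and $\mathbb E\|\nabla J(\theta_n)-He_n\|=o(s_n)$.

Define $\tilde e_1=0$ and $\tilde e_{n+P}=(I-Pa_nH)\tilde e_n-b_n\zeta_n$. Then
$$\mathbb E\|e_{n+P}-\tilde e_{n+P}\|\le(1-ca_n)\mathbb E\|e_n-\tilde e_n\|+o(a_ns_n).$$
As $\sum a_n=\infty$, it follows that $\mathbb E\|e_n-\tilde e_n\|=o(s_n)$.

The covariance $V_n$ of $\tilde e_n/s_n$ satisfies
$$V_{n+P}=V_n+Pa_n\big(\tfrac12\sigma_M^2\Sigma-HV_n-V_nH\big)+o(a_n)(1+\|V_n\|).$$
Since $H$ is positive definite, $V_n\to V$. The vector $\tilde e_n/s_n$ is a sum of the i.i.d. vectors $\zeta_k$ with matrix weights whose largest norm tends to zero. Lindeberg's theorem gives the normal limit. Iterates within one cycle differ by $o(s_n)$ in mean, so the limit holds along all $n$.

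Finally, $J(\theta_n)-J(\theta^*)=\frac12e_n^THe_n+O(\|e_n\|^3)$, and
$$\tfrac12\operatorname{tr}(HV)=\tfrac18\sigma_M^2\operatorname{tr}\Sigma.$$
The two bounds follow from Remark 1 and Theorem 2. ∎

## VI. Conclusions

The SPSA system of [1] is solvable at length $p+1$ for every $p\ne2$. In all sufficiently large dimensions, it is solvable at that length with entries arbitrarily close to $\pm1$. The divisibility obstruction for Hadamard matrices thus disappears in large orders under any fixed tolerance on the entries, even though the cancellation conditions are kept exact.

Theorem 2 is asymptotic. We have not estimated $P_0(\varepsilon)$, and the value produced by the proof is far beyond practical dimensions. Determining the least possible $\varepsilon$ in each order remains open, as does classifying the cycles of length greater than $p+1$.
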